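# Deciding the Growth of LD-Trees under Linear Size-Change Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A termination proof shows that the LD-tree of a query is finite. This paper determines how large the tree can be. We consider abstract logic programs over the positive integers in which each constraint bounds a head argument from below by a linear expression in the body arguments, with non-negative integer coefficients. Such constraints include size-change graphs and the splitting and halving of divide-and-conquer. Several recursive calls and backtracking are allowed. Suppose that the worst-case size of the LD-tree is finite for every bound on the input. We prove that it is then polynomial, quasi-polynomial, exponential, exponential in a quasi-polynomial, or doubly exponential. All five classes occur, and the class of a program can be computed in polynomial space. In particular, deciding whether the size is polynomial is PSPACE-complete, as the termination test is. The test for polynomial growth uses a finite closure of marked graphs and inspects its idempotent elements. Whether the size is linear is undecidable.

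## 1 Introduction

Much of automatic termination analysis rests on replacing terms by their norms and clauses by inequalities between norms. Dershowitz, Lindenstrauss, Sagiv and Serebrenik [11] showed, by Ramsey's theorem, that a finite set of graphs can then certify that an LD-tree is finite. Lee, Jones and Ben-Amram [14] proved that for size-change graphs this kind of test is exact and PSPACE-complete. A finite tree may still be far too large to search, so one would like an equally exact test for feasibility.

For a single chain of calls much is known. Ben-Amram and Vainer [3] showed that under monotonicity constraints its length is polynomial whenever it is bounded. Colcombet, Daviaud and Zuleger [7] computed the exact exponent for size-change graphs. For recursive programs these results bound the depth of recursion, and so give only an exponential bound on time (cf. [3]). For programs with several recursive calls there are sufficient conditions and methods that search for bounds of a given form (cf. [1, 5, 10, 12, 15]). We know of no published test that is both necessary and sufficient.

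The difficulty is that single branches carry too little information. Quicksort and the Towers of Hanoi have the same size-change graphs, and what separates them is that the two calls of quicksort share the input. We therefore keep constraints such as $X\ge Y+Z$ and $X\ge 2Y+1$, which arise naturally from linear norms. Constraints always lead from the head to the body, and their coefficients are non-negative integers. The results are exact for this abstraction. For a concrete program that it describes they give upper bounds.

We first prove a counting version of the basic lemma of [11]. It shows that the size of call trees is either at most quasi-polynomial or at least exponential. The main step, in Section 5, separates polynomial from superpolynomial growth. Sets of branches are abstracted to graphs with certain arcs marked as heavy. For a program that passes the termination test, growth is polynomial exactly when every idempotent graph in a finite closure has a heavy arc on a cycle. Section 6 adds backtracking and gives the five classes of LD-trees and the algorithm (Theorem 6.2). The last section discusses the scope and limits of the method.

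## 2 Preliminaries

**Definition 2.1 (Program).** A *program* has finitely many predicates, each with finitely many argument positions, and finitely many rules. One predicate is *initial*, and some of its positions, the inputs, are *black*. A *rule* has a head predicate, a body, and finitely many constraints. The body is a list of atoms, cut into one or more consecutive, possibly empty, *alternatives*. Each constraint has the form
$$X_a\ \ge\ \lambda_0+\sum_{i,b}\lambda_{i,b}X_{i,b},$$
where $X_a$ is argument $a$ of the head, $X_{i,b}$ is argument $b$ of the $i$'th body atom, and the $\lambda$'s are non-negative integers.

The alternatives of a rule stand for clause bodies that may all be tried for one call. Different rules stand for cases that exclude each other.

**Definition 2.2 (Call Tree).** A *call tree* is a finite ordered tree labelled by predicates. Each node is either a *closed* leaf, or carries a rule for its predicate and has one child for each body atom. A *valuation* gives a positive integer $v(x,a)$ to every position $a$ of every node $x$, so that all constraints hold. The tree is *$N$-bounded* if its root has the initial predicate and some valuation gives the black positions of the root values at most $N$.

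Under Prolog's computation rule a body atom is called once for every answer to the atoms before it. A closed node counts as one call with one answer. For a node with a rule we put
$$\mathrm{ans}(x)=\sum\prod_{i\le l}\mathrm{ans}(y_i),\qquad \mathrm{calls}(x)=1+\sum\sum_{i\le l}\mathrm{calls}(y_i)\prod_{j<i}\mathrm{ans}(y_j),$$
where the outer sums range over its alternatives $(y_1,\dots,y_l)$. Here repeated calls of a body atom behave alike. Section 7.1 shows that this does not affect the worst case.

The LD-tree of a call tree $t$ has one node for each call and each answer. Its size is thus $L(t)=\mathrm{calls}(t)+\mathrm{ans}(t)$, evaluated at the root. By induction $\mathrm{calls}(t)\le|t|\,\mathrm{ans}(t)$, where $|t|$ is the number of nodes of $t$. Hence
$$\max(|t|,\mathrm{ans}(t))\le L(t)\le(|t|+1)\,\mathrm{ans}(t).\tag{1}$$
Let $T(N)$ and $L(N)$ be the suprema of $|t|$ and $L(t)$ over all $N$-bounded trees.

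**Definition 2.3 (Growth Classes).** A function $f$ is of

- class 1, or *polynomial*, if $f(N)\le N^{O(1)}$;
- class 2, or *quasi-polynomial*, if $f(N)=N^{\omega(1)}$ and $f(N)\le2^{(\log N)^{O(1)}}$;
- class 3, or *exponential*, if $2^{N^{\varepsilon}}\le f(N)\le2^{N^{1/\varepsilon}}$ for some $\varepsilon>0$ and all large $N$;
- class 4 if $\log f$ is quasi-polynomial;
- class 5 if $\log f$ is exponential.

**Example 2.4.** Take the single rule `p(X) :- p(Y), p(Z)`, with its argument black.

| Constraints | $T(N)$ |
|---|---|
| $X\ge Y+Z$ | $2N-1$ |
| $X\ge Y+1,\ X\ge2Z$ | $1+T(N-1)+T(\lfloor N/2\rfloor)=N^{\Theta(\log N)}$ |
| $X\ge Y+1,\ X\ge Z+1$ | $2^N-1$ |

The three programs have the same size-change graphs, and $L=T+1$ is of class 1, 2 and 3 respectively. Now add to the body an atom `coin`, whose only rule has two empty alternatives. Then $\log L=\Theta(T)$, and $L$ is of class 3, 4 and 5.

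We assume from now on a *normal form*: every predicate is reachable from the initial one, all initial positions are black, and every body argument has a positive coefficient in some constraint of its rule. All values in an $N$-bounded tree can then be taken to be at most $N$.

To obtain the normal form, replace each predicate by pairs consisting of the predicate and a set of black positions. Keep the constraints whose left side is black, make black the body positions that occur in them, and discard the other positions. Discarded positions can always be given large enough values from the leaves upwards, so $T$ and $L$ are unchanged.

Let $n\ge1$ bound the arities, and let $k\ge2$ bound the numbers of atoms and alternatives in a rule. Hidden constants may depend on the program. We write $x<y$ if $x$ is a proper ancestor of $y$.

**Definition 2.5 (Graph of a Branch).** If $y$ is the $i$'th child of $x$, then $\alpha(x,y)$ is the set of arcs $(a,b)$ such that $\lambda_{i,b}>0$ in some constraint with left side $X_a$. For arbitrary $x\le y$, the *graph* $\alpha(x,y)$ is the composition of these relations along the path. A graph also records the predicates of $x$ and $y$.

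Thus $\alpha$ is a structured shadow in the sense of [11]. Let $s$ be the number of graphs. We write $a\,m\,b$ if $(a,b)$ is an arc of $m$. A graph $e$ is *idempotent* if $ee=e$. A *component* of an idempotent $e$ is a maximal non-empty set $Q$ of positions such that $a\,e\,b$ for all $a,b\in Q$.

**Definition 2.6 (Expansion).** An *expansion* of $(x,a)$ is a finite tree of *tokens*, each labelled by a node and a position. Its root is $(x,a)$. A token $(y,c)$ is either left unexpanded, or expanded by one constraint at $y$ with left side $X_c$. In the latter case it gets $\lambda_{i,b}$ children $(y_i,b)$ for each child $y_i$ of $y$ and each position $b$.

An expansion records a repeated substitution of constraints into each other. We have $a\,\alpha(x,y)\,b$ exactly when some expansion of $(x,a)$ has a token $(y,b)$. Expansions can be cut off at any token, and other expansions can be grafted there.

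Every call tree $t$ has a least valuation, computed from the leaves upwards. Let $\|t\|$ be its largest value, or 1 if there are no positions. If $H$ is an antichain of proper descendants of $x$, the *piece* $(x,H)$ is the subtree at $x$ with the nodes of $H$ closed. When these nodes have the predicate of $x$, we can *stack* the piece by repeatedly putting copies of it in their places. We use three facts.

- **(F1)** In any valuation, $v(x,a)$ is at least the sum of the values of the tokens that an expansion of $(x,a)$ has on an antichain of nodes.
- **(F2)** Prescribe the values at $H$ in a piece $(x,H)$. The least value of $(x,a)$ is the maximum, over its expansions, of the sum of the constants $\lambda_0$ used and the values of the unexpanded tokens, where tokens outside $H$ count 1. So there is a constant $K\ge 1$, depending on the piece, such that each expansion has at most $K$ tokens and contributes at most $K$ plus the values of its tokens at $H$.
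- **(F3)** If closed nodes of $t$ are replaced by trees $t'$ with $\|t'\|\le M$, the result has least values at most $M\|t\|$.

The first two follow by induction on the tree. The third holds because $M$ times a valuation is a valuation. Since every predicate is reachable, (F3) lets us prove lower bounds with trees that have any root predicate.

Call an arc between a parent and a child *strict* if it comes from a constraint that is not of the form $X_a\ge X_{i,b}$. An arc of a composition is strict if it can be obtained using a strict arc. The *termination test* of [11, 14] considers graphs of non-empty paths together with these marks. It requires every idempotent one to have a strict arc $(a,a)$. The following is essentially known (cf. [3]).

**Proposition 2.7.** *If the termination test succeeds, the branches of $N$-bounded trees have at most $d(N)=O(N^n)$ nodes. Otherwise $T(N)$ is infinite for large $N$.*

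*Proof.* A strict arc forces a strict decrease. If two nodes of a branch have the same predicate and values, we repeat the path between them until its graph with marks is idempotent. This graph has no strict arc $(a,a)$. The first claim follows.

Suppose the test fails on the path from $x$ to $y$. The largest number $\rho(a)$ of strict arcs on a walk from $a$ in its graph is then finite. Take $K$ from (F2) for the piece $(x,\{y\})$ and give $(y,b)$ the value $(2K)^{\rho(b)+1}$. An expansion of $(x,a)$ may be a chain of non-strict constraints ending in a token $(y,b)$, where $\rho(b)\le\rho(a)$. In any other expansion all tokens $(y,b)$ have $\rho(b)<\rho(a)$. By (F2) the least value of $(x,a)$ is at most $(2K)^{\rho(a)+1}$. So the piece can be stacked arbitrarily often with bounded values. ∎

Until the algorithm of Section 6.2 we assume that the termination test succeeds. In particular $T(N)\le k^{d(N)}$.

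## 3 The basic counting lemma

Suppose the nodes of a call tree are coloured. Call a pair $x<y$ *repeating* if $x$ and $y$ have the same colour and some $z$ with $x<z<y$ satisfies $\alpha(x,z)=\alpha(z,y)=\alpha(x,y)$. The graph of a repeating pair is idempotent.

**Lemma 3.1 (Counting Lemma).** *There is a constant $R$ with the following property. If $\kappa$ colours are used, and every node is the first member of at most $B$ repeating pairs, then the tree has at most $(B+k+1)^{\kappa R}$ nodes.*

*Proof.* By Ramsey's theorem, choose $R$ so that every colouring of the pairs of $R$ points with $s$ colours has a monochromatic triangle. For a node $y$, take a shortest sequence from the root to $y$ in which consecutive nodes are parent and child or form a repeating pair. If $R$ of its nodes had one colour, a monochromatic triangle for $\alpha$ among them would give a repeating pair that shortens the sequence. So it has fewer than $\kappa R$ nodes. Each step can be made in at most $B+k$ ways. ∎

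## 4 A first application: the exponential gap

**Definition 4.1 (Fork).** A *fork* $(x;y,y')$ consists of a node of a call tree and two incomparable descendants. It is *free* if $\alpha(x,y)=\alpha(x,y')=e$ is idempotent and the following holds for every component $Q$ of $e$ and every $c\in Q$: each expansion of $(x,c)$ has at most one token at $\{y,y'\}$ with position in $Q$.

**Theorem 4.2.** *Suppose the termination test succeeds. If there is a free fork, then $T(N)\ge2^{\Omega(N^{1/n})}$, so $T$ is exponential. Otherwise $T(N)\le2^{O((\log N)^{n+1})}$.*

*Proof.* Stack $j$ levels of the piece $(x,\{y,y'\})$ of a free fork. The result has at least $2^j$ nodes. Let $\rho(c)$ be the number of positions reachable from $c$ by zero or more arcs of $e$. A token of an expansion of $(x,c)$ at $y$ or $y'$ has a position $c'$ with $\rho(c')\le\rho(c)$. Equality puts $c$ and $c'$ in one component, so it holds for at most one token.

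Let $V_j(i)$ be the largest least value at the root among positions with $\rho\le i$, or 0 if there are none. By (F2),
$$V_{j+1}(i)\le V_j(i)+K\,V_j(i-1)+K.$$
Hence $V_j(i)=O(j^i)$, and the lower bound follows.

Now suppose there is no free fork, and take a tree with values at most $N$. Colour each node $x$ by its predicate and the numbers $\lfloor\log_2v(x,a)\rfloor$. There are $O((\log N)^n)$ colours.

Suppose $x<y$ and $x<y'$ are repeating pairs with the same graph $e$, and $y,y'$ are incomparable. For $c,c'$ in a component $Q$ we have $v(x,c)\ge v(y,c')$. So the rounded logarithm has one value $l$ throughout $Q$ at all three nodes. Two tokens with positions in $Q$ would give $v(x,c)\ge2^{l+1}$ by (F1), which is impossible. The fork would therefore be free.

So the nodes that form a repeating pair with $x$ and have a given graph lie on one branch. Apply Lemma 3.1 with $B=s\,d(N)$. ∎

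## 5 The abstraction to marked graphs

To recognize polynomial growth we must know when a large set of calls forces a large argument in their common ancestor.

**Definition 5.1 (Fan and Gain).** A *fan* $(x,H)$ consists of a node and a non-empty antichain of its proper descendants, such that $\alpha(x,h)$ is the same for all $h\in H$. This is the graph of the fan, and $|H|$ is its size. The *gain* $g(a,b)$ is the largest number of tokens $(h,b)$, $h\in H$, in an expansion of $(x,a)$.

**Definition 5.2 (Marked Graph).** A *marked graph* is a pair $(m,D)$, where $m$ is a graph and $D\subseteq m$ is a set of *heavy* arcs. If $m$ is idempotent, a component is *heavy* when some heavy arc has both ends in it.

A marked graph describes large fans, and heavy arcs are those whose gain may be as large as a power of the size. The simplest large fans come from repeating a fork along one of its two branches.

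**Definition 5.3 (Comb).** Let $(x;y,y')$ be a fork such that $e=\alpha(x,y)$ is idempotent and $w=\alpha(x,y')$ satisfies $ew=w$. Its *comb* is $(w,D)$, where $(a,b)\in D$ if there are a position $c$ with $a\,e\,c$ and an expansion of $(x,c)$ with two distinct tokens as follows:

- the first is $(y,c_1)$ with $c_1\,e\,c$;
- the second is $(y',b)$, or is $(y,c_2)$ with $c_2\,w\,b$.

**Definition 5.4 (Closure).** Let $\mathcal C$ be the least set of marked graphs that contains all combs and is closed under two operations.

- *Extension* takes $(m,D)$ to $(umw,uDw)$, for graphs $u,w$ with matching predicates.
- *Iteration* takes $(e,D)$, with $e$ idempotent, to $(e,D^\flat)$. Here $(a,b)\in D^\flat$ if $a\,e\,c\,e\,b$ for some $c$ in a heavy component.

Iteration forgets heavy arcs that cannot be used repeatedly. A similar operation, called flattening, was used for max-plus automata on words by Daviaud and Purser [9].

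**Example 5.5.** In the second program of Example 2.4, the fork formed by a node and its two children has a comb with no heavy arc.

For a subtler case take a predicate with positions $Z,X,U,V$ and two recursive rules. The first has two calls and the constraints
$$Z\ge Z_i,\quad V\ge V_i\quad(i=1,2),\qquad X\ge X_1+X_2,\quad U\ge U_1+V_2,\quad U\ge V_1+U_2.$$
The second has one call. In it $Z$ bounds each of the four body arguments, $U\ge U_1+1$ and $V\ge U_1+1$.

The comb of the first rule has the heavy arcs $(X,X)$ and $(U,V)$. Iteration leaves only $(X,X)$. Extending on the left by the second rule gives an idempotent graph with components $\{Z\}$ and $\{U,V\}$, whose only heavy arc is $(Z,X)$. No component is heavy, and Theorem 5.10 will show that $T$ is not polynomial. Had we omitted the iteration, $\{U,V\}$ would have been heavy.

### 5.1 From marked graphs to fans

**Lemma 5.6.** *For every $(m,D)\in\mathcal C$ and $\delta>0$ there are arbitrarily large fans $(x,H)$ with graph $m$ such that $g(a,b)\le|H|^\delta$ for all $(a,b)\notin D$.*

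*Proof.* We use induction on the construction of $\mathcal C$.

*Combs.* Stack $M$ copies of the fork along $y$. Call their roots $x_0,\dots,x_{M-1}$, the last copy of $y$ being $x_M$, and call the copies of $y'$ $h_0,\dots,h_{M-1}$. The $h_i$ form a fan at $x_0$ with graph $w$.

Fix $(a,b)\notin D$ and an expansion of $(x_0,a)$, and delete the tokens that lead to no token $(h_i,b)$. The *successors* of a token $(x_i,c)$ are the remaining tokens below it at $x_{i+1}$ and $h_i$. There are at most $K$ of them.

Suppose it has two or more successors, and $(x_{i+1},c_1)$ is one of them. If $c_1\,e\,c$, then $c\,e\,c$, so $a\,e\,c$ holds even when $i=0$. Together with a second successor this would give $(a,b)\in D$. Therefore $c_1\,e\,c$ fails, and no token $(x_j,c)$ with $j>i$ lies below $(x_i,c)$. Along any line of successors there are thus at most $n$ tokens with several successors. Hence $g(a,b)\le K^n$ for all $M$.

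*Extension.* If a copy of a fan with gains $g'$ is attached at each end of a fan with gains $g$, the new gains are at most $\sum_cg(a,c)g'(c,b)$. Attach a fixed path with graph $u$ above the given fans, and a fixed path with graph $w$ below each end. Gains outside $uDw$ are then at most a constant times the largest old gain outside $D$.

*Iteration.* Take a fan for $(e,D)$ and $\delta$, of size $M\ge2$ with $M^\delta\ge n$. Let $G\ge1$ bound all its gains, and stack $j$ levels. The new gain at $(a,b)$ is at most the sum, over the walks of length $j$ from $a$ to $b$ in $e$, of the product of the old gains.

If $(a,b)\notin D^\flat$, no heavy arc of such a walk lies inside a component. After using a heavy arc the walk never returns to its source, so it uses at most $n$ heavy arcs. The gain is at most $n^jG^nM^{\delta j}$, which is at most $(M^j)^{3\delta}$ for large $j$. As $\delta$ is arbitrary, this suffices. ∎

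### 5.2 From fans to marked graphs

Say that a fan with graph $m$ has *strength at least $\gamma$* if some $(m,D)\in\mathcal C$ satisfies $g(a,b)\ge\gamma$ for all $(a,b)\in D$. We will show that every large fan has polynomial strength, however irregular it is. Two combinatorial tools are needed.

**Theorem 5.7 (Colcombet [6]).** *For every finite semigroup $S$ there is a number $\ell_S$ with the following property. Let $\alpha$ map the pairs $x<y$ of a finite tree into $S$, with $\alpha(x,y)\alpha(y,z)=\alpha(x,z)$. Then the nodes can be given levels in $\{1,\dots,\ell_S\}$ so that*
$$\alpha(x,y)\,\alpha(x',y')=\alpha(x,y)$$
*whenever $x<y$ and $x'<y'$ are nodes of one level on one branch, with no node of greater level between any two of them.*

We apply it to the graphs, with a zero adjoined for undefined products. Induction on these levels was also used to obtain polynomial bounds by Bonamy and Pilipczuk [4]. The second tool is the familiar argument for cliques and independent sets in cographs. A node is *branching* if it has at least two children.

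**Lemma 5.8.** *Let a tree have $M$ leaves, and let its inner nodes be coloured with $r$ colours. Then some union of branches from the root has at least $M^{1/r}$ leaves, and all its branching nodes have one colour.*

*Proof.* Let $M_i(x)$ be the largest number of leaves obtainable below $x$ with branching only at colour $i$. It is the sum of the values at the children if $x$ has colour $i$, and their maximum otherwise. So $\prod_iM_i(x)$ is at least the sum of the same products at the children. At the root it is at least $M$. ∎

**Lemma 5.9.** *There are $\varepsilon>0$ and $M_0$ such that every fan of size $M\ge M_0$ has strength at least $M^\varepsilon$.*

*Proof.* We begin with a transfer principle. Let $(x,H)$ and $(x',Y)$ be fans with $x\le x'$. Suppose each $y\in Y$ has a node $h(y)\in H$ at or below it, and $w=\alpha(y,h(y))$ does not depend on $y$. Put $u=\alpha(x,x')$. If $a\,u\,a'$ and $b'\,w\,b$, grafting expansions shows that the gain of $(x,H)$ at $(a,b)$ is at least that of $(x',Y)$ at $(a',b')$. By extension, $(x,H)$ has at least the strength of $(x',Y)$.

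Give the nodes levels by Theorem 5.7. We prove the lemma by induction on $\ell$, for fans in which all nodes strictly between $x$ and $H$ have level at most $\ell$. For $\ell=0$ the size is at most $k$, so we take $M_0>k$.

Let $\ell\ge1$. The induction hypothesis gives constants $\delta>0$ and $j_0$ such that:

> (∗) Let $(x,H)$ be any fan and $x\le x'$. Let $Y$ be an antichain of at least $j_0$ proper descendants of $x'$, each at or above a node of $H$. If all nodes strictly between $x'$ and $Y$ have level less than $\ell$, then $(x,H)$ has strength at least $|Y|^\delta$.

Indeed, the transfer principle applies to a subset of $Y$ with at least $|Y|/s^2$ elements.

Now let $(x,H)$ be a fan of large size $M$ whose intermediate levels are at most $\ell$. Let $W$ be the tree, ordered by ancestry, formed by $x$, by $H$, and by the nodes of level $\ell$ strictly between them. For nodes $z<z'\le z''$ of the last kind, Theorem 5.7 gives
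$$\alpha(z,z')\text{ is idempotent},\qquad\alpha(z,z'')=\alpha(z,z').\tag{2}$$
Put $r=2s+3$ and $\eta=1/(3r)$.

**Case 1: some node of $W$ has at least $M^\eta$ children.** By (∗) the strength is at least $M^{\eta\delta}$.

**Case 2: some branch of $W$ has at least $M^\eta$ branching nodes.** List those other than $x$ as $x_1<x_2<\cdots$. For each, choose $h_i\in H$ at or below a child of $x_i$ that is off the branch. By (2), the graph $\alpha(x_i,x_{i'})$ for $i<i'$ depends only on $i$. Pass to a subsequence of length $j=\Omega(M^\eta)$ on which it is a fixed idempotent $e$ and $\alpha(x_i,h_i)$ is a fixed $w_0$. Put $w=ew_0$, so that $\alpha(x_i,h_{i'})=w$ for $i<i'$.

Consider the forks $(x_i;x_{i+2},h_{i+1})$ for $i=3,6,9,\dots$ up to $j-3$. Some $\Omega(M^\eta)$ of them have the same comb $(w,D)$. Fix $(a,b)\in D$. In $\Omega(M^\eta)$ of these forks the arc is witnessed by the same position $c$.

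Expand $(x_1,a)$ to reach $(x_i,c)$ at the first such fork, and there use the expansion from Definition 5.3. Its second token is $(h_{i+1},b)$ or can be expanded to reach $(h_{i+3},b)$. Its first token can be expanded to reach $(x_{i'},c)$ at the next such fork, where we repeat the step.

So the fan $(x_1,\{h_2,\dots,h_j\})$ has gain $\Omega(M^\eta)$ at every arc of $D$. By transfer, $(x,H)$ has strength $\Omega(M^\eta)$.

**Case 3: neither of the above.** We first extract a large tree in which all graphs are equal.

Colour the inner nodes of $W$ at depths 0, 1 and 2 by their depth. Colour every other inner node by the parity of its depth and the graph from its parent in $W$ to it. Lemma 5.8 gives a subtree $U$ with at least $M^{3\eta}$ leaves whose branching nodes have one colour. This colour is not a depth, for then $U$ would have a single branching node and fewer than $M^\eta$ leaves. Let $e$ be its graph, which is idempotent by (2).

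Let $Z$ be the set of parents of branching nodes of $U$. By parity, each $z\in Z$ has a single child $z^+$ in $U$. As Case 1 fails, $U$ has at least $M^{2\eta}$ branching nodes. As Case 2 fails, at least $M^\eta$ of them have no branching node below them. Thus $Z$ has at least $M^\eta$ lowest nodes.

For each lowest $z$, choose $h(z)\in H$ below $z^+$. Let $Y_0$ be a set of at least $M^\eta/s$ lowest nodes with the same graph $w=\alpha(z,h(z))$. Delete from $Z$ the nodes that are not at or above a node of $Y_0$. Ordered by ancestry, $Z$ is now a tree with leaves $Y_0$ and a root $z_0$. It has three properties.

(i) *If $z<z'$ in $Z$, then $\alpha(z,z')=e$.* This follows from (2), since $z^+\le z'$.

(ii) *We have $ew=w$, and $u=\alpha(x,z_0)$ satisfies $ue=u$.* The first equation holds because $w$ begins with the factor $e$. For the second, $z_0$ has depth at least 2 in $W$, so (2) applies to its parent, $z_0$ and $z_0^+$.

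(iii) *If $Y$ is a set of at least $j_0$ children of $z$ in $Z$, the fan $(z,Y)$ has strength at least $|Y|^\delta$.* The members of $Y$ lie at or below distinct children of $z^+$ in $U$. Otherwise, as these children are not branching, two members would separate at a lower branching node, whose parent would be a node of $Z$ between them and $z$. Now apply (∗) with $x'=z^+$.

We next define a potential on $Z$. For a component $Q$ of $e$, a position $c\in Q$ and $z\in Z$, let $G(z,c)$ be the largest number of tokens at $Y_0$ with positions in $Q$ in an expansion of $(z,c)$. Let $G^+_Q(z)$ and $G^-_Q(z)$ be the maximum and minimum over $c\in Q$. Both are 1 at the leaves. By (i), $G^-_Q(z)\ge G^+_Q(y)$ for each child $y$ of $z$.

Put $\theta_j=1/2$ for $j<j_0$, and $\theta_j=\min(1/2,j^{-\delta})$ otherwise. Fix $C\ge2$ so large that $\sum_{j\ge2}\theta_j^{C-1}\le1$. Let $\gamma=|Y_0|^{1/(2nC)}$, and call $Q$ *small* if $G^+_Q(z_0)<\gamma$. Define
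$$\Phi(z)=\prod_{Q\text{ small}}G^+_Q(z)\,G^-_Q(z).$$
There are at most $n$ components and $\gamma>1$, so
$$\Phi(z_0)^C<|Y_0|.\tag{3}$$

Suppose $Q$ is small, $c\in Q$, and an expansion of $(z,c)$ has $\nu_y$ tokens with positions in $Q$ at each child $y$ of $z$. Grafting gives $G^+_Q(z)\ge\sum_y\nu_yG^-_Q(y)$. Multiply by $G^-_Q(z)$, which is at least every $G^+_Q(y)$, and by the factors of the other small components, which are at least as large at $z$ as at any child. We obtain
$$\Phi(z)\ge\sum_y\nu_y\Phi(y).\tag{4}$$

*Claim: some $(e,D)\in\mathcal C$ has no component that is both heavy and small.*

Assume the contrary. Let $z$ be an inner node of $Z$. List its children $y_1,y_2,\dots$ in non-increasing order of $\Phi$, and put $\varphi_j=\Phi(y_j)/\Phi(z)\le1$. We show that $\sum_j\varphi_j^C\le1$. This is clear if there is one child.

Otherwise the fork $(z;y_1,y_2)$ has a comb with graph $e$. By assumption it has a heavy arc $(a,b)$ inside a small component $Q$. The positions in Definition 5.3 satisfy $a\,e\,c\,e\,b$ and $c\,e\,c_1\,e\,c$, and also $c\,e\,c_2\,e\,b$ if $c_2$ occurs. So they all lie in $Q$. One token is at $y_1$ and the other at $y_1$ or $y_2$. In both cases (4) gives $\varphi_1+\varphi_2\le1$, and hence $\varphi_2\le1/2$.

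For $j\ge j_0$, apply (iii) to $\{y_1,\dots,y_j\}$. The marked graph obtained has a heavy arc inside a small component, and its gain is at least $j^\delta$. By (4), $\varphi_j\le j^{-\delta}$. Thus $\varphi_j\le\min(\varphi_2,\theta_j)$ for all $j\ge2$, and
$$\sum_j\varphi_j^C\le\varphi_1+\varphi_2\sum_{j\ge2}\theta_j^{C-1}\le1.$$
Induction from the leaves now gives $|Y_0|\le\Phi(z_0)^C$, contradicting (3). This proves the claim.

Take $(e,D)$ from the claim. Then $(uew,uD^\flat w)\in\mathcal C$, and $uew$ is the graph of $(x,H)$. Let $(a,b)$ be one of its heavy arcs. By (ii) there is a heavy component $Q$ of $(e,D)$ such that $a\,u\,c$ and $c'\,w\,b$ for all $c,c'\in Q$. Since $Q$ is not small, the fan $(z_0,Y_0)$ has gain at least $\gamma/n$ at some such pair $(c,c')$. Hence $(x,H)$ has gain at least $\gamma/n$ at $(a,b)$. Its strength is therefore at least $\gamma/n=\Omega(M^{\eta/(2nC)})$.

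In all three cases the constants depend only on the program and $\ell$. This completes the induction. ∎

### 5.3 The test

The two directions combine into a criterion of the same shape as the termination test.

**Theorem 5.10.** *Suppose the termination test succeeds. If every $(e,D)\in\mathcal C$ with $e$ idempotent has a heavy component, then $T$ is polynomial. Otherwise $T(N)=N^{\omega(1)}$.*

*Proof.* Assume the condition, and take a tree with values at most $N$. By (F1) all gains are at most $N$. Every member of $\mathcal C$ with an idempotent graph has a heavy arc. So by Lemma 5.9 a fan with an idempotent graph has size at most $\max(M_0,N^{1/\varepsilon})$.

Group the nodes that form a repeating pair with $x$ by their graph and depth. This gives at most $s\,d(N)$ such fans. Lemma 3.1, with a single colour, now gives a polynomial bound.

If the condition fails, iteration gives $(e,\emptyset)\in\mathcal C$ for an idempotent $e$. Given $\delta>0$, Lemma 5.6 provides a fan with graph $e$ and size $M\ge2$, where $M^\delta\ge n$ and all gains are at most $M^\delta$. Each expansion has at most $M^{2\delta}$ tokens at its ends. By (F2), a stack of $j$ levels has least values at most $(1+Kj)M^{2\delta j}$, and it has at least $M^j$ nodes. So $T(N)=\Omega(N^{1/(3\delta)})$ for every $\delta>0$. ∎

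With Theorem 4.2, this shows that $T$ is always of class 1, 2 or 3.

## 6 Programs with backtracking

### 6.1 Counting answers

By (1), it remains to estimate the number of answers. We do so by applying the preceding tests to two derived programs.

A body atom is *recursive* if its predicate and the head lie in one strongly connected component of the predicate dependency graph. Its *partners* are the other atoms of its alternative. A predicate, or an atom with that predicate, is *ambiguous* if it has a call tree with at least two answers. It is *prolific* if its call trees have unboundedly many answers. A recursive atom is *doubling* if it has an ambiguous partner.

These are reachability properties. A predicate is ambiguous exactly when it reaches a rule with several alternatives. It is prolific exactly when it reaches a rule that has a doubling atom, or has both a recursive atom and several alternatives. Indeed, each passage around a cycle through such an atom can be made to increase the number of answers. If no such rule is reachable, every node with a recursive child has as many answers as that child, and a bound follows by induction on the strongly connected components.

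From the program $P$ we derive the following programs. In both, the arguments of deleted atoms are replaced by 1 in the constraints, and unreachable predicates are dropped.

- $P_1$ has a rule for each alternative of each rule of $P$. It keeps only the ambiguous atoms of that alternative.
- $P_2$ has a rule for each body atom of each rule of $P$. It keeps only that atom. A doubling atom is written twice, each copy with its own copy of the constraints.

Both are in normal form. Their branches come from branches of $P$, so they have at most $d(N)$ nodes and the termination test succeeds. Their call tree functions $T_1$ and $T_2$ are therefore of class 1, 2 or 3.

**Lemma 6.1.** *Suppose the termination test succeeds. The class of $L$ is given by the first of the following cases that applies.*

*(a) If $T_1$ is exponential, it is 5. If $T_1$ is quasi-polynomial, it is 4.*

*(b) If $T$ or $T_2$ is exponential, or some alternative has two ambiguous recursive atoms, it is 3.*

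*(c) If $T$ or $T_2$ is quasi-polynomial, or some recursive atom has a prolific partner, it is 2.*

*(d) Otherwise it is 1.*

*Proof.* Below, $K\ge2$ is a constant supplied by (F3).

Let $J(N)$ be the largest number of doubling atoms on a branch of an $N$-bounded tree. Duplicating the rest of such a branch at each doubling atom gives a tree of $P_2$ with $2^{J(N)}$ leaves, and no $N$-bounded tree of $P_2$ has more. We may instead keep the branch in $P$, close all nodes off it, and put a fixed tree with at least two answers at an ambiguous partner of each doubling atom. Hence
$$2^{J(N)}\le T_2(N)\le d(N)\,2^{J(N)},\qquad L(KN)\ge2^{J(N)}.\tag{5}$$

A *derivation* in a call tree is obtained by choosing one alternative at the root, and continuing at the children in that alternative. There are $\mathrm{ans}(t)$ derivations. A *choice node* is a node whose rule has several alternatives. Let $I(t)$ be the largest size of an antichain of choice nodes within one derivation, and let $I(N)$ be its maximum over $N$-bounded trees.

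The choices at such an antichain can be varied independently. On the other hand, a derivation is determined by its lowest choice nodes and the alternatives chosen there. So $2^{I(t)}\le\mathrm{ans}(t)\le(k|t|+1)^{I(t)}$, and by (1),
$$\max(\log_2T(N),I(N))\le\log_2L(N)\le O\big((I(N)+1)\log(2T(N))\big).\tag{6}$$

Such an antichain and its ancestors lie in a tree of $P_1$. Conversely, take a tree of $P_1$ with more than one node, restore the deleted atoms as closed nodes, and replace each original leaf by a fixed tree containing a choice node. This gives
$$I(N)\le T_1(N)\le d(N)\max(1,I(KN)).\tag{7}$$

Since $\log T$ is polynomial, (6) and (7) prove (a). They also show that $\log L$ is polynomial in all other cases.

In case (b), if $T$ or $T_2$ is exponential then so is $L$, by (1) or (5). If an alternative has two ambiguous recursive atoms, continue each of them by a path back to the head predicate. Stack $j$ levels of this piece, and put a fixed tree with at least two answers at each end. The result has at least $2^{2^j}$ answers and least values at most $K^{j+1}$. So $L$ is again exponential.

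In the remaining cases $\log T$ and, by (5), $J$ are bounded by powers of $\log N$. Consider a derivation with an ambiguous root. Its nodes in the strongly connected component of the root form a single path, because no alternative has two ambiguous recursive atoms. At most $k(J+1)$ subtrees of the derivation with ambiguous roots hang from this path, and the path has at most one node of an antichain. By induction on the strongly connected components, $I\le(J+2)^{O(1)}$. By (6), $L(N)\le2^{(\log N)^{O(1)}}$.

In case (c), if $T$ or $T_2$ is quasi-polynomial then $L(N)=N^{\omega(1)}$, by (1) or (5). If a recursive atom has a prolific partner, repeat a cycle through that atom $j$ times, and put a fixed tree $t'$ with at least $M$ answers at every copy of the partner. There are at least $M^j$ answers, and the least values are at most $\|t'\|K^j$, where $K$ does not depend on $M$. As $M$ is arbitrary, $L(N)=N^{\omega(1)}$.

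In case (d), $T$ is polynomial and $J=O(\log N)$. The product of the numbers of answers of the partners of a recursive atom is at most a constant $B$, and it is 1 unless the atom is doubling. We use induction on the strongly connected components. Alternatives without recursive atoms have polynomially many answers by the induction hypothesis. In every other alternative, follow one recursive atom and bound its partners as above. This bounds $\mathrm{ans}(t)$ by a sum of at most $k|t|$ terms, each at most $B^{J(N)}$ times a polynomial. By (1), $L$ is polynomial. ∎

### 6.2 The algorithm

```
Algorithm  Classify_Growth
Input      A program P as in Definition 2.1
Output     INFINITE, or the class of L

(1) If the termination test fails on the normal form of P, return INFINITE;
(2) For each of P, P1, P2, classify its call tree function:
(3)     If there is a free fork, it is exponential;
(4)     Else if some member of the closure has an idempotent graph
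            and no heavy component, it is quasi-polynomial;
(5)     Else it is polynomial;
(6) Return the class given by Lemma 6.1.
```

**Theorem 6.2.** *For every program as in Definition 2.1, either $L(N)$ is infinite for all large $N$, or $L$ belongs to exactly one of the five classes of Definition 2.3. All five classes occur. The outcome can be computed in polynomial space, and deciding whether $L$ is polynomial is PSPACE-complete.*

*Proof.* The algorithm is correct by Proposition 2.7, Theorems 4.2 and 5.10, and Lemma 6.1. Example 2.4 exhibits the five classes.

The normal form may be exponentially large, but each of its predicates, rules and marked graphs has a description of polynomial size. By Savitch's theorem, the termination test and the reachability properties of Section 6.1 can be decided in polynomial space. So the rules of $P_1$ and $P_2$ can be generated on demand.

Whether a fork $(x;y,y')$ is free, and what its comb is, depend only on its *summary*. This consists of the graphs to $y$ and $y'$, and of the triples $(c,\tau,\tau')$ such that an expansion of $(x,c)$ has two distinct tokens at $\{y,y'\}$ with labels $\tau,\tau'$. Define summaries in the same way for the other nodes on the two paths.

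Two tokens descend either from the same child of the root token or from different children. So the summary of a node is determined by its rule and the summaries of its children on the paths. A nondeterministic machine can therefore guess a fork from the bottom up while storing two summaries. Both closure operations act on a single marked graph, and extension can be done one edge at a time. Hence the machine can go on to guess any member of $\mathcal C$. Savitch's theorem gives the upper bound.

For hardness we reduce from size-change termination, which is PSPACE-complete [14]. Turn each size-change graph into a rule with one body atom and one alternative, and make all initial positions black. Add to every predicate a new argument, and let the new head argument bound each body argument non-strictly. This argument lies on no strict cycle, so the outcome of the test is unchanged. If the test succeeds then $L(N)\le d(N)+1$. Otherwise $L(N)$ is infinite for large $N$. ∎

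## 7 Conclusion and Generalizations

Under linear size-change constraints, the growth class of the LD-tree can be found within the same complexity class as termination itself. The proofs depend on constraints leading from the head to the body with non-negative coefficients. They do not cover the arcs in other directions that general query-mapping pairs allow. With negative constants, termination is already undecidable [2]. We close with one assumption that can be removed and one refinement that cannot be made.

### 7.1 Letting repeated calls differ

In a real LD-tree, different answers to one atom may lead to different calls of the next. Define an *execution* to be either closed or to use a rule. In the latter case each alternative has an execution of its first atom, a separate execution of the second atom for each answer to the first, and so on. Each execution has its own values. The constraints must hold whenever one sequence of executions is selected in every alternative.

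**Observation 7.1.** *The function $L(N)$ is unchanged if executions are allowed in place of call trees.*

*Proof.* Every call tree gives an execution with the same numbers of calls and answers. For the converse we use Knuth's estimator [13]. In each alternative, choose an answer of the first execution uniformly at random, pass to the corresponding execution of the second atom, and continue. Then replace each selected execution, recursively and independently, by a random call tree.

A given execution of the $i$'th atom is selected with probability $1/(A_1\cdots A_{i-1})$, where the $A_j$ are the numbers of answers of its predecessors. By induction and independence, the expectations of $\mathrm{ans}$ and $\mathrm{calls}$ are the true numbers of answers and calls. So some call tree with the same root values has an LD-tree at least as large. ∎

### 7.2 Asking for the degree

For chains of calls under size-change graphs, the degree of the polynomial is computable [7]. The corresponding exact question fails to be decidable here.

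**Observation 7.2.** *It is undecidable whether $L(N)=O(N)$, even for programs known to satisfy $L(N)=O(N^2)$.*

*Proof.* Consider a finite automaton with transition weights in $\{-1,0,1\}$, all of whose states are initial and final. Daviaud, Guillon and Merlet [8, Theorem 2] proved it undecidable whether every non-empty word has a run of non-negative weight.

Take one predicate, with a position for each state and an extra position 0, all black. For each letter take a rule with one alternative of four atoms. For $i=1,\dots,4$, impose $X_0\ge2X_{i,0}$, and impose $X_a\ge2^{2+q}X_{i,b}$ for each transition from $a$ to $b$ on that letter with weight $q$. Position 0 ensures $L(N)=O(N^2)$.

If every word has a run of non-negative weight, a branch of length $j$ forces a root value of at least $4^j$. Then $L(N)=O(N)$.

Otherwise some word of length $l\ge1$ has no such run. Take the complete tree whose branches spell its $j$'th power. A run on a prefix containing $i$ full copies of the word has weight at most $l-i$. So the least values are $O(2^{(2l-1)j})$, while the tree has at least $2^{2lj}$ nodes. Hence $L(N)$ is not $O(N)$. ∎

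## References

1. H. Anderson, S.-C. Khoo, S. Andrei and B. Luca. Calculating polynomial runtime properties. *APLAS*, 2005.
2. A. M. Ben-Amram. Size-change termination with difference constraints. *ACM TOPLAS* 30(3), 2008.
3. A. M. Ben-Amram and M. Vainer. Bounded termination of monotonicity-constraint transition systems. arXiv:1202.4281.
4. M. Bonamy and M. Pilipczuk. Graphs of bounded cliquewidth are polynomially χ-bounded. *Advances in Combinatorics*, 2020.
5. K. Chatterjee, H. Fu and A. K. Goharshady. Non-polynomial worst-case analysis of recursive programs. *CAV*, 2017.
6. T. Colcombet. A combinatorial theorem for trees. *ICALP*, 2007.
7. T. Colcombet, L. Daviaud and F. Zuleger. Size-change abstraction and max-plus automata. *MFCS*, 2014.
8. L. Daviaud, P. Guillon and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647.
9. L. Daviaud and D. Purser. The big-O problem for max-plus automata is decidable (PSPACE-complete). *LICS*, 2023.
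10. S. K. Debray and N.-W. Lin. Cost analysis of logic programs. *ACM TOPLAS* 15(5), 1993.
11. N. Dershowitz, N. Lindenstrauss, Y. Sagiv and A. Serebrenik. A general framework for automatic termination analysis of logic programs. *Applicable Algebra in Engineering, Communication and Computing* 12, 2001.
12. C. C. Frederiksen and N. D. Jones. Program analysis for implicit computational complexity. Invited talk, *ICC*, 2002.
13. D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation* 29, 1975.
14. C. S. Lee, N. D. Jones and A. M. Ben-Amram. The size-change principle for program termination. *POPL*, 2001.
15. N. Lommen and J. Giesl. Modular automatic complexity analysis of recursive integer programs. arXiv:2512.18851.
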